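# A BARRIER THINNING ALGORITHM FOR SPARSE MINIMAX APPROXIMATION WITH APPLICATIONS IN BEAMFORMER DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Successive thinning designs a sparse filter by deleting one coefficient at a time and solving a minimax problem again. Gao, Yiu and Wu asked for a convergence analysis of this procedure. We show that it can fail with their quadratic perturbation: on certain arrays of $n$ microphones it leaves an error of at least $1-2q/n$ with $q$ coefficients, although $O(1/q)$ is attainable. We then use a barrier as the perturbation and impose a bound $B$ on the $l_1$-norm. For every system of $m$ linear constraints in $n$ variables, minimum-increase thinning down to $O(k\log(en/k))$ coefficients raises the optimal error by at most $O(B\sigma_k\log(m+n))$, up to a prescribed tolerance. Here $\sigma_k$ is the worst error of best $k$-term approximation over the unit $l_1$-ball for that same system. For entries bounded by one, the algorithm also attains the optimal rate $B\sqrt{\log(e+m/q)/q}$. For a fixed array with uniformly independent transfer functions and sufficiently narrow unspecified frequency bands, it meets any attainable error level within a factor $1+\gamma$, using $O(\gamma^{-2}\log(2n/\gamma))$ times the least possible number of coefficients.

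**Key words:** *successive thinning, sparse beamformer design, minimax approximation, barrier perturbation*

**Mathematics Subject Classification:** *90C34, 90C59, 41A46*

## 1 Introduction

The minimax design of a broadband beamformer is a convex semi-infinite program [20], and it can be solved by discretization or by exchange methods [21]. Limiting the number of nonzero coefficients makes the problem combinatorial, and sparse approximation with a general matrix is NP-hard [11]. A standard heuristic is successive thinning [1]. At each step one deletes either the smallest coefficient or the coefficient whose deletion increases the optimal value least. The remaining coefficients are then optimized again. Gao, Yiu and Wu [7] combined the first rule with a quadratic perturbation of the objective. They observed that many coefficients could be removed with little loss, and they left the convergence of the overall procedure as an open question.

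Thinning obviously terminates, so the question is how good its designs are. The guarantees for backward elimination that we know of concern least squares and depend on the conditioning of the matrix [3]. More is known for forward greedy selection. It has guarantees for smooth losses [15], and in Hilbert space its rate adapts to the given dictionary [16]. For the trigonometric system in $L_p$ with $2\le p<\infty$, it matches the best $k$-term error up to a constant after $O(k\log(k+1))$ steps [19]. For the maximum norm, the best general bounds come from discrepancy theory [17, 14, 4]; see [5, 18] for trigonometric polynomials. These results do not apply to thinning.

In this paper we first replace the quadratic perturbation by a barrier on the constraints and bound the $l_1$-norm of the coefficients. With the minimum-increase rule, the resulting algorithm is nearly optimal for every constraint matrix. Up to a logarithmic factor in the number of coefficients and another in the error, it achieves whatever exhaustive search can guarantee over the $l_1$-ball. No incoherence or conditioning is assumed, and one run serves all sparsity levels. For bounded entries the algorithm also attains the optimal worst-case rate. Approximants with this rate were known to exist [14]; the new fact is that thinning finds them. The smallest-coefficient rule attains the same rate with $\log m$ in place of $\log(e+m/q)$.

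For beamformers with well-conditioned transfer functions and narrow unspecified bands, we go further and compare the algorithm with the sparsest design for the given desired response. Finally, we show that the change of perturbation matters. With the subproblem of [7], both deletion rules can lose a constant fraction of the response while a constant fraction of the coefficients remains.

Several ideas in the proofs come from elsewhere. Freezing nearly tight constraints and controlling the others by a potential is familiar from algorithmic discrepancy theory [10, 9, 13]. Lemma 3.5 uses the optimal design argument of [8], in the spirit of [12]. Section 4.2 uses the standard $l_1$ cone argument [2] and the concentration estimate of [6].

Section 2 describes the algorithm, and Section 3 proves its convergence rates. Section 4 treats beamformer design. Section 5 contains the counterexample and a lowpass example.

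## 2 Barrier Thinning Algorithm

Consider the discretized minimax problem

$$
\begin{cases}\min & E(w):=\max_{1\le i\le m}(a_i^Tw-g_i)\\ \text{s.t.} & \|w\|_1\le B,\quad w\in\mathbb R^n,\end{cases}\tag{P}
$$

where $B>0$, and denote its optimal value by $v^*$. Absolute values are handled by listing both signs. We scale the data so that $|a_{ij}|\le1$ and assume nothing else. The passage from an infinite index set to (P) is described in Section 4.1.

Our benchmark is

$$
\sigma_k:=\max_{\|w\|_1\le1}\ \min_{\|v\|_0\le k}\ \max_i|a_i^T(w-v)|,\qquad 1\le k\le n. \tag{2.1}
$$

The coefficients of $v$ are unrestricted in size. When both signs of each constraint are listed, there is a target with $v^*=0$ for which every $k$-sparse vector has error at least $B\sigma_k$. Thus no method can guarantee a smaller loss for all targets.

Fix an integer $d\ge1$ and put

$$
\ell:=1+\log(1+m/d),\qquad \psi(t):=-\log(1-e^{-t})\quad(t>0).
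$$

For $\theta>0$ we perturb $E$ to the convex function

$$
\Phi_\theta(w):=\min_{z>E(w)}\Big\{z+\frac{\theta}{d}\sum_{i=1}^m\psi\Big(\frac{z-a_i^Tw+g_i}{\theta}\Big)\Big\}. \tag{2.2}
$$

For $S\subset\{1,\dots,n\}$, let $F_\theta(S)$ be the optimal value of

$$
\begin{cases}\min & \Phi_\theta(w)\\ \text{s.t.} & \|w\|_1\le B,\quad w_j=0\ \text{ for } j\notin S.\end{cases}\tag{$P_\theta(S)$}
$$

We assume that these convex subproblems are solved exactly. Given a tolerance $\eta>0$, the **barrier thinning algorithm (BTA)** is as follows.

**Step 0.** Compute $v^*$. Set $S=\{1,\dots,n\}$ and $\theta=\eta/(4\ell)$.

**Step 1.** Let $w$ be an optimal solution of $(P_\theta(S))$. If this is the first visit with the current $S$, record $w^{|S|}=w$. If $|S|=1$, stop.

**Step 2.** Choose $p\in S$ by one of the following rules, breaking ties arbitrarily.

- Smallest-coefficient rule (SC): $p$ minimizes $|w_p|$.
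- Minimum-increase rule (MI): $p$ minimizes $F_\theta(S\setminus\{p\})$.

**Step 3.** If $F_\theta(S\setminus\{p\})\le v^*+4\ell\theta$, remove $p$ from $S$. Otherwise double $\theta$. Return to Step 1.

Each recorded design satisfies $\|w^q\|_0\le q$. We call $F_\theta(S\setminus\{p\})-F_\theta(S)$ the *cost* of the deletion proposed in Step 2.

**Remark 2.1.** Since $\psi>0$, we have $\Phi_\theta\ge E$. Taking $z=E(w)+\theta\log(1+m/d)$ makes each value of $\psi$ in (2.2) at most $\log(1+d/m)\le d/m$. Hence

$$
E(w)\le\Phi_\theta(w)\le E(w)+\ell\theta. \tag{2.3}
$$

## 3 Convergence

**Theorem 3.1.** *The algorithm (BTA) terminates after at most $\lceil\log_2(1+2B/\eta)\rceil$ doublings. At every visit to Step 1,*

$$
E(w)\le F_\theta(S)\le v^*+4\ell\theta. \tag{3.1}
$$

*At the first visit with a given value of $\theta$, we have $F_\theta(S)\le v^*+3\ell\theta$.*

*Proof.* Initially $F_\theta(S)\le v^*+\ell\theta$ by (2.3). An accepted deletion preserves (3.1). After a doubling, (2.3) gives

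$$
F_{2\theta}(S)\le F_\theta(S)+2\ell\theta\le v^*+3\ell(2\theta).
$$

Finally, $F_\theta(S\setminus\{p\})\le E(0)+\ell\theta\le v^*+B+\ell\theta$. So no doubling occurs once $3\ell\theta\ge B$. □

Our main result is the following.

**Theorem 3.2.** *Let $1\le q<n$. The design recorded by (BTA) satisfies*

$$
E(w^q)\le v^*+\max\{\eta,\varepsilon_q\}
$$

*in each of the following cases.*

(1) *Rule (MI) is used, $1\le k\le n$, $q\ge\max\{32d,\ 256k\log(en/k)\}$, and*

$$
\varepsilon_q=1920\,B\,\sigma_k\max\{\ell,\log(n/q)\}.
$$

(2) *Rule (MI) is used, or rule (SC) is used with $d=1$; moreover $q\ge16d\ell$, and*

$$
\varepsilon_q=112\,B\sqrt{\ell/q}.
$$

(3) *Rule (MI) is used, the matrix $(a_{ij})$ is entrywise within $\varrho>0$ of a matrix of rank $r$, $q\ge\max\{32d,16r\}$, and*

$$
\varepsilon_q=128\,B\varrho\,\ell/\sqrt q.
$$

We need three lemmas. The first shows that $\Phi_\theta$ has small curvature once fewer than $d$ constraints are frozen.

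**Lemma 3.3.** *For each $w$ there are a probability vector $\mu\in\mathbb R^m$ and a set $I$ of at most $d-1$ indices with the following property. If $a_i^Tv=0$ for $i\in I$ and $|a_i^Tv|\le\theta/4$ for all $i$, then*

$$
\Phi_\theta(w+v)\le\Phi_\theta(w)+\sum_i\mu_i\,a_i^Tv+\frac6\theta\sum_i\mu_i(a_i^Tv)^2. \tag{3.2}
$$

*Proof.* Let $z$ attain the minimum in (2.2), and set

$$
t_i=\frac{z-a_i^Tw+g_i}{\theta},\qquad \mu_i=-\frac{\psi'(t_i)}d=\frac1{d(e^{t_i}-1)}.
$$

Optimality of $z$ gives $\sum_i\mu_i=1$. Let $I=\{i:t_i<\log2\}$. Then $\mu_i>1/d$ on $I$, so $|I|\le d-1$.

For $i\notin I$ and $|x|\le1/4$,

$$
\psi''(t_i-x)=\frac{e^{x-t_i}}{(1-e^{x-t_i})^2}\le\frac{e^{1/4}e^{-t_i}}{(1-e^{1/4}/2)^2}\le12e^{-t_i}\le12d\mu_i.
$$

Therefore $\psi(t_i-x)\le\psi(t_i)+d\mu_i(x+6x^2)$. Apply this with $x=a_i^Tv/\theta$, keeping $z$ fixed in (2.2). □

The second lemma produces a cheap deletion.

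**Lemma 3.4.** *Let $w$ solve $(P_\theta(S))$, where $|S|=s\ge2$. Let $T\subset S$ index the $t=\lceil s/2\rceil$ smallest values of $|w_j|$, and put $b=\max_{j\in T}|w_j|$.*

(a) *Let $V\subset\mathbb R^T$ be a subspace of codimension at most $t/4-d-1$, with $|a_i^Tv|\le R\|v\|_2$ for all $v\in V$ and all $i$. If $\theta\ge8Rb$, the cost under (MI) is at most $48R^2b^2/(\theta t)$.*

(b) *If $s\ge16d$ and $\theta\ge24b\sqrt d$, the cost under (MI) is at most $48b^2/\theta$. When $d=1$, the same bound holds under (SC).*

*Proof.* If $w_j=0$ for some $j\in S$, both rules have cost zero. So assume that this is not the case.

(a) Take $\mu$ and $I$ from Lemma 3.3. For $u\in\mathbb R^T$, write $w\circ u=(w_ju_j)_{j\in T}$, extended by zero. Let $W$ consist of all $u\in\mathbb R^T$ such that

$$
w\circ u\in V,\qquad a_i^T(w\circ u)=0\ \ (i\in I),\qquad \sum_i\mu_ia_i^T(w\circ u)=0,\qquad\sum_{j\in T}|w_j|u_j=0.
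$$

The codimension $r'$ of $W$ satisfies $1\le r'\le t/4$. Let $\Pi$ be the orthogonal projection onto $W$. Since $\sum_{p\in T}(1-\Pi_{pp})=r'$, the set

$$
T'=\{p\in T:1-\Pi_{pp}\le2r'/t\}
$$

has at least $t/2$ elements, and $\Pi_{pp}\ge1/2$ on $T'$.

For $p\in T'$ put $u^p=-\Pi e_p/\Pi_{pp}$ and $v^p=w\circ u^p$, where $e_p$ is a coordinate vector. Then $u^p_p=-1$. For $j\ne p$ we have $\Pi_{jp}^2\le\Pi_{pp}(1-\Pi_{pp})\le\Pi_{pp}^2$, so $|u^p_j|\le1$. Hence $w+v^p$ vanishes at $p$, and

$$
\|w+v^p\|_1=\|w\|_1+\sum_{j\in T}|w_j|u_j^p=\|w\|_1.
$$

Thus $w+v^p$ is feasible for $(P_\theta(S\setminus\{p\}))$.

Let $\rho_i=(a_{ij}w_j)_{j\in T}$. For $u\in W$ we have $|\rho_i^Tu|\le R\|w\circ u\|_2\le Rb\|u\|_2$. Therefore $\|\Pi\rho_i\|_2\le Rb$. Also

$$
|a_i^Tv^p|=\frac{|(\Pi\rho_i)_p|}{\Pi_{pp}}\le2|(\Pi\rho_i)_p|. \tag{3.3}
$$

It follows that $\sum_{p\in T'}\sum_i\mu_i(a_i^Tv^p)^2\le4R^2b^2$. So some $p\in T'$ satisfies

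$$
\sum_i\mu_i(a_i^Tv^p)^2\le8R^2b^2/t.
$$

By (3.3), $|a_i^Tv^p|\le2Rb\le\theta/4$, so (3.2) applies. Its linear term vanishes because $u^p\in W$. This proves (a).

(b) Repeat the construction with $V=\mathbb R^T$ and $R=\sqrt t$. Now $r'\le d+1\le2d\le t/4$. The hypothesis $\theta\ge8Rb$ was used only to ensure $|a_i^Tv^p|\le\theta/4$. Here we have the better estimate

$$
|(\Pi\rho_i)_p|\le|\rho_{ip}|+\|\rho_i\|_2\|e_p-\Pi e_p\|_2\le b+b\sqrt t\sqrt{2r'/t}\le3b\sqrt d.
$$

By (3.3), $|a_i^Tv^p|\le6b\sqrt d\le\theta/4$. The bound for (MI) follows.

Now let $d=1$, so that $I$ is empty, and let $p$ be chosen by (SC). Take another index $p'\in S$ and put

$$
v=|w_p|\big(\operatorname{sgn}(w_{p'})e_{p'}-\operatorname{sgn}(w_p)e_p\big).
$$

For $|\tau|\le1$ the vector $w+\tau v$ is feasible, and $|a_i^Tv|\le2b\le\theta/4$. Apply (3.2) to $\tau v$ for small $\tau$ of both signs. Since $w$ is optimal, we obtain $\sum_i\mu_ia_i^Tv=0$. The vector $w+v$ vanishes at $p$, so (3.2) bounds the cost by $24b^2/\theta$. □

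The third lemma turns the mere existence of sparse approximants into the subspace required by Lemma 3.4(a).

**Lemma 3.5.** *Let $T\subset\{1,\dots,n\}$ have $t\ge128k\log(en/k)$ elements, and let $R>23\sigma_kt$. There is a subspace $V\subset\mathbb R^T$ of codimension at most $t/8$ such that $|a_i^Tv|\le R\|v\|_2$ for all $v\in V$ and all $i$.*

*Proof.* Put $\lambda=R/\sqrt{2t}$, so that $\lambda>16\sigma_k\sqrt t$. Let $\tilde a_i$ be the restriction of $a_i$ to $T$. Choose a probability vector $h$ maximizing $\log\det(\lambda^2\mathrm{Id}+H)$, where $H=\sum_ih_i\tilde a_i\tilde a_i^T$. The optimality condition gives

$$
\tilde a_i^T(\lambda^2\mathrm{Id}+H)^{-1}\tilde a_i\le\operatorname{tr}\big(H(\lambda^2\mathrm{Id}+H)^{-1}\big)\le t\qquad\text{for all }i.
$$

Let $V$ be spanned by the eigenvectors of $H$ with eigenvalues at most $\lambda^2$. For $v\in V$, the Cauchy–Schwarz inequality gives

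$$
(a_i^Tv)^2\le t\,v^T(\lambda^2\mathrm{Id}+H)v\le R^2\|v\|_2^2.
$$

It remains to bound the codimension. Suppose that it exceeds $t/8$. Let $M=(\sqrt{h_i}\,a_{ij})$, and let $M_K$ denote the submatrix with columns in $K$. Then $M_T$ has more than $t/8$ singular values above $\lambda$.

For $K\subset\{1,\dots,n\}$ with $|K|=k$, let $Q_K$ be the orthogonal projection onto the complement of the range of $M_K$. The matrix $Q_KM_T$ differs from $M_T$ by a matrix of rank at most $k\le t/16$. It therefore has at least $\nu=\lceil t/16\rceil$ singular values above $\lambda$. For a standard Gaussian vector $\xi\in\mathbb R^T$, the Chernoff bound gives

$$
\mathbb P\big(\|Q_KM_T\xi\|_2^2\le\lambda^2t/64\big)\le\mathbb P(\chi^2_\nu\le\nu/4)\le(e^{3/4}/4)^{\nu/2}\le e^{-t/51}.
$$

There are at most $(en/k)^k\le e^{t/128}$ sets $K$, and $t\ge128$. Hence the union of these events has probability less than $1/2$. By Markov's inequality, $\mathbb P(\|\xi\|_1>2t)<1/2$.

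Consequently some $\xi$ with $\|\xi\|_1\le2t$ satisfies

$$
\max_i|a_i^T(\xi-v)|\ge\|M(\xi-v)\|_2\ge\lambda\sqrt t/8\qquad\text{whenever }\|v\|_0\le k.
$$

This gives $\sigma_k\ge\lambda/(16\sqrt t)$, a contradiction. □

*Proof of Theorem 3.2.* All three cases use the same argument. Fix $\theta^*>0$, and let $\bar\theta$ be the first term of the sequence $2^j\eta/(4\ell)$, $j\ge0$, that is at least $\theta^*$. Suppose that, when $\theta=\bar\theta$, the cost at $|S|=s$ is at most $c_s\ge0$, where

$$
\sum_{s=q+1}^nc_s\le\ell\bar\theta. \tag{3.4}
$$

By Theorem 3.1, the algorithm enters the value $\bar\theta$, if at all, with $F_{\bar\theta}(S)\le v^*+3\ell\bar\theta$. By (3.4), it then accepts every deletion until $|S|=q$. So $w^q$ is recorded with $\theta\le\bar\theta$, and (3.1) gives

$$
E(w^q)-v^*\le4\ell\bar\theta\le\max\{\eta,8\ell\theta^*\}. \tag{3.5}
$$

We now verify (3.4), using the notation of Lemma 3.4. At least $s/2$ coefficients have modulus at least $b$, so $b\le2B/s$.

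(1) Let $\sigma>\sigma_k$ and $\Lambda=\max\{\ell,\log(n/q)\}$. Take $\theta^*=240B\sigma\Lambda/\ell$. For $s>q$, Lemma 3.5 applies with $R=23\sigma t$, and $d+1\le t/8$. Since $s>256$, we have $Rb\le24B\sigma$, so $8Rb\le\theta^*$. By Lemma 3.4(a) we may take $c_s=(240B\sigma)^2/(\bar\theta s)$. The sum of these numbers is at most $(240B\sigma)^2\Lambda/\bar\theta\le\ell\bar\theta$. Apply (3.5) and let $\sigma\downarrow\sigma_k$.

(2) Take $\theta^*=14B/\sqrt{q\ell}$. Since $q\ge16d\ell$,

$$
24b\sqrt d\le48B\sqrt d/q\le12B/\sqrt{q\ell}\le\theta^*.
$$

By Lemma 3.4(b) we may take $c_s=192B^2/(\bar\theta s^2)$. The sum is at most $192B^2/(\bar\theta q)\le\ell\bar\theta$.

(3) Take $\theta^*=16B\varrho/\sqrt q$. Let $V$ be the kernel in $\mathbb R^T$ of the matrix of rank $r$. Its codimension is at most $t/8$, and $d+1\le t/8$. We may take $R=\varrho\sqrt t$, so that $8Rb\le\theta^*$. Lemma 3.4(a) gives $c_s=192B^2\varrho^2/(\bar\theta s^2)$, and the sum is at most $\bar\theta$. □

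**Remark 3.6.** (1) A single run with (MI) and $d=1$ satisfies all three bounds, for all admissible $q$, $k$ and $r$. It needs no knowledge of $\sigma_k$ or $\varrho$. Part (3) guarantees a plateau of the kind observed in [7]: the error hardly changes while $q$ exceeds a constant multiple of the numerical rank.

(2) Put $\Lambda_q=\log(e+m/q)$. If $q\ge128\Lambda_q$, choose $d=\lfloor q/(128\Lambda_q)\rfloor$. Then $\ell\le1+\log(256\Lambda_q)+\Lambda_q\le8\Lambda_q$, so $q\ge16d\ell$. Rule (MI) therefore gives

$$
E(w^q)\le v^*+\max\Big\{\eta,\ 317B\sqrt{\log(e+m/q)/q}\Big\}. \tag{3.6}
$$

For smaller $q$ this is trivial, because $E(w^q)\le v^*+2B$.

(3) No method can improve the order of (3.6) in general. To see this, let $H$ be a Hadamard matrix of order $u\ge4$, and let $\nu\ge1$. Take as rows all vectors $(\pm h,\dots,\pm h)\in\mathbb R^{u\nu}$, where $h$ is a row of $H$. Then $m=u2^\nu$ and $n=u\nu$.

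For a standard Gaussian $\xi\in\mathbb R^u$, the vector $H\xi/\sqrt u$ is standard Gaussian. Its $l_1$-distance from a fixed subspace of dimension $u/2$ is at most $c_0u$ with probability at most $\binom{2u}{u/2}(c_0u)^{u/2}/(u/2)!$. Indeed, this bounds the volume of the projected $l_1$-ball, as one sees by covering it with simplices.

For a small absolute constant $c_0>0$, a union bound therefore gives a vector $\xi$ with $\|\xi\|_1\le2u$ and $\|H(\xi-v)\|_1\ge c_0u^{3/2}$ whenever $\|v\|_0\le u/2$. Put $w=(\xi,\dots,\xi)/(2u\nu)$ and $q=n/4$. A $q$-sparse vector has at most $u/2$ nonzero entries in at least half of the blocks. Maximizing over the signs and averaging over $h$ gives $\sigma_q\ge c_0/(4\sqrt u)$. This has the order $\sqrt{\log(e+m/q)/q}$.

## 4 Sparse Beamforming Design Problem

### 4.1 Formulation

We use the near-field model of [7, 20]. There are $N$ microphones at positions $\boldsymbol r_1,\dots,\boldsymbol r_N$, each followed by a filter with $L$ real taps, so $n=NL$. With sound speed $c$ and sampling rate $f_s$, the response is

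$$
G_w(\boldsymbol r,f)=\sum_{\nu=1}^NA_\nu(\boldsymbol r,f)\sum_{l=0}^{L-1}w_{\nu l}e^{-2\pi\mathrm i fl/f_s},\qquad A_\nu(\boldsymbol r,f)=\frac{e^{-2\pi \mathrm if\|\boldsymbol r-\boldsymbol r_\nu\|/c}}{\|\boldsymbol r-\boldsymbol r_\nu\|}.
$$

Let $\Omega\subset\mathbb R^3\times[0,f_s/2]$ be compact and avoid the microphones. Choose the unit of length so that $\|\boldsymbol r-\boldsymbol r_\nu\|\ge1$ on $\Omega$. For a continuous desired response $G_d$, the design error is

$$
\mathcal E(w)=\max_\Omega|G_w-G_d|=\max_{\Omega\times[0,2\pi]}\operatorname{Re}\big(e^{\mathrm i\tau}(G_w-G_d)\big).
$$

The coefficient of each $w_{\nu l}$ in the last expression is bounded by one and is $O(L)$-Lipschitz in $(\boldsymbol r,f,\tau)$. For $0<\zeta\le1$, we can therefore cover $\Omega\times[0,2\pi]$ by $m\le(C_1L/\zeta)^5$ compact cells, on each of which every such coefficient varies by at most $\zeta$. The constant $C_1$ depends only on $f_s/c$ and the largest source–microphone distance.

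Given a reference design $\hat w$, select in each cell a point maximizing $\operatorname{Re}(e^{\mathrm i\tau}(G_{\hat w}-G_d))$. These points define a problem (P) with

$$
E(w)\le\mathcal E(w)\le E(w)+\zeta\|w-\hat w\|_1. \tag{4.1}
$$

Take $\hat w=0$ and $\zeta=\min\{1,\eta/B\}$. Then Theorem 3.2 holds for the semi-infinite problem, with an additional error $\eta$ and with $\ell=O(\log(2C_1L/\zeta))$. This applies to every array and every desired response.

### 4.2 Comparison with the sparsest design

Theorem 3.2(1) compares (BTA) with the worst case over all targets. To compare it with the sparsest design for one given target, we assume:

**(C)** There is a measurable set $D\subset[0,f_s/2]$ of length $\beta f_s/2$ such that, for every $f\in[0,f_s/2]\setminus D$ and every $y\in\mathbb C^N$,

$$
\|y\|_2\le\kappa\max_{\boldsymbol r:(\boldsymbol r,f)\in\Omega}\Big|\sum_\nu y_\nu A_\nu(\boldsymbol r,f)\Big|.
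$$

The set $D$ contains the unspecified frequency bands, and $\kappa\ge1$ does not depend on $L$ or $G_d$. Condition (C) holds for distinct microphones if the sections of $\Omega$ outside $D$ contain a common ball. Indeed, the $A_\nu$ are analytic in $\boldsymbol r$ with distinct singularities, so they are linearly independent on that ball, and compactness in $f$ gives a uniform $\kappa$.

**Theorem 4.1.** *Assume (C), and let $\delta>0$ and $0<\gamma\le1$. Suppose that*

$$
k:=\min\{\|w\|_0:\mathcal E(w)\le\delta\}
$$

*exists, with $k\ge1$ and $\beta k\le1/8$. Let $\hat w$ minimize $\|w\|_1$ subject to $\mathcal E(w)\le\delta$. Run (BTA) with either rule and with*

$$
B=\|\hat w\|_1,\qquad \zeta=\frac{\gamma}{30\kappa\sqrt n},\qquad d=1,\qquad\eta=\frac{\gamma\delta}2.
$$

*Then $\mathcal E(w^q)\le(1+\gamma)\delta$ for every $q\le n$ with*

$$
q\ge\min\{n,\ 2240^2\kappa^2\gamma^{-2}k\ell\}.
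$$

*Here $\ell=O(\log(2C_1\kappa n/\gamma))$.*

*Proof.* For real $x\in\mathbb R^n$, Parseval's identity and (C) give

$$
\|x\|_2^2=\frac2{f_s}\int_0^{f_s/2}\sum_\nu\Big|\sum_lx_{\nu l}e^{-2\pi\mathrm ifl/f_s}\Big|^2df\le\kappa^2\max_\Omega|G_x|^2+\beta\|x\|_1^2. \tag{4.2}
$$

Let $w^*$ be a sparsest design and $K$ its support. Then $B\le\|w^*\|_1$. For $\|w\|_1\le B$ and $x=w-w^*$, it follows that

$$
\|w_{K^c}\|_1\le\|x_K\|_1\le\sqrt k\|x\|_2,\qquad \|x\|_1\le2\sqrt k\|x\|_2.
$$

Since $4\beta k\le1/2$, (4.2) yields $\|x\|_2\le\sqrt2\,\kappa(\mathcal E(w)+\delta)$. Apply this to both $w$ and $\hat w$ and use (4.1). We obtain

$$
\mathcal E(w)\le E(w)+2\sqrt{2k}\,\kappa\zeta\,(\mathcal E(w)+3\delta)\le E(w)+\frac\gamma{10}(\mathcal E(w)+3\delta).
$$

Hence every $w$ with $\|w\|_1\le B$ and $E(w)\le(1+\gamma/2)\delta$ satisfies

$$
\mathcal E(w)\le(1+\gamma)\delta,\qquad\|w_{K^c}\|_1\le5\kappa\delta\sqrt k. \tag{4.3}
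$$

We have $v^*\le E(\hat w)\le\delta$, so the case $q=n$ follows from (3.1). Let $q<n$ and $B'=10\kappa\delta\sqrt k$. Repeat the proof of Theorem 3.2(2) with $\theta^*=14B'/\sqrt{q\ell}$. The assumption on $q$ gives

$$
4\ell\bar\theta\le\max\big\{\eta,\ 112B'\sqrt{\ell/q}\big\}\le\gamma\delta/2.
$$

By (3.1), every iterate computed with $\theta\le\bar\theta$ satisfies (4.3).

For $s>q\ge4k$, at least $s/2-k\ge s/4$ coefficients outside $K$ have modulus at least $b$. Thus (4.3) gives $b\le2B'/s$. The bound $b\le2B/s$ was the only use of $B$ in verifying (3.4), so (3.4) holds again. Now (3.5) and (4.3) finish the proof. □

**Remark 4.2.** For a single FIR filter we have $N=1$, $A_1\equiv1$ and $\kappa=1$, and the logarithm can be reduced. Take as constraints $\pm\operatorname{Re}G_{w-\hat w}$ and $\pm\operatorname{Im}G_{w-\hat w}$ at $4n$ equally spaced frequencies in a period. Then $m=16n$ and $v^*=0$, and Bernstein's inequality gives $\mathcal E(w)\le\delta+3E(w)$.

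Use (MI) with $\eta=\gamma\delta/3$ and $k/2\le d\le k$; such a $d$ is found by trying powers of two. If $\beta k\le1/8$, the same proof gives error $(1+\gamma)\delta$ with $O(\gamma^{-2}k\log(2n/k))$ taps.

## 5 Examples

The subproblem used for thinning in [7] is

$$
\begin{cases}\min & z_1+z_2+\epsilon(\|w\|_2^2+z_1^2+z_2^2)\\ \text{s.t.}&|\operatorname{Re}(G_w-G_d)|\le z_1,\quad|\operatorname{Im}(G_w-G_d)|\le z_2\quad\text{on }\Omega,\\ & w_j=0\ \text{ for }j\notin S.\end{cases}\tag{5.1}
$$

Our first example shows that no analogue of Theorem 3.2 holds for it.

**Theorem 5.1.** *Let $\epsilon>0$ and $n\ge\max\{2,3\epsilon\}$. There are an array with $N=n$ and $L=1$, a set $\Omega$ of at most $n^2$ points, and a desired response $G_d=G_{\bar w}$ with $\|\bar w\|_1<2$, such that:*

(1) *For every $k\le n$ and $\|w\|_1\le1$, some $k$-sparse $v$ satisfies $\max_\Omega|G_w-G_v|\le8/k$.*

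(2) *Successive thinning applied to (5.1), under either (SC) or (MI), has error at least $1-2q/n$ when $q$ coefficients remain, for every $1\le q<n$.*

*Proof.* Choose $0.9<\alpha_1<\dots<\alpha_n<1$ so that the numbers $1/\alpha_j$ are linearly independent over $\mathbb Q$. Place microphone $j$ at distance $1/\alpha_j$ from a single source position. Put $\bar w=\alpha/\|\alpha\|_2^2$.

Let $\mathcal J$ consist of the empty set and the sets $\{1,\dots,t\}\cup\{j\}$ with $0\le t<j\le n$. By Kronecker's theorem, for each $J\in\mathcal J$ there is a frequency at which the coefficients of the response are arbitrarily close to those of

$$
G_w(J)=\sum_{j\notin J}\alpha_jw_j-\sum_{j\in J}\alpha_jw_j. \tag{5.2}
$$

These frequencies form $\Omega$, and we take $f_s$ large enough to include them. We first analyze the limiting model (5.2).

For (1), split $(\alpha_jw_j)_j$ into its positive and negative parts. Round the partial sums of each part down to multiples of $1/k$. This defines a $k$-sparse $v$ with $\|v\|_1<2$, for which every partial sum of $\alpha_j(w_j-v_j)$ has modulus at most $1/k$. Hence $|G_w(J)-G_v(J)|\le7/k$.

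For (2), suppose that the deleted indices form a set $J\in\mathcal J$ with $|J|<n$. Put $M=\sum_{j\in J}\alpha_j\bar w_j$, and note that $\sum_j\alpha_j\bar w_j=1$. For a feasible $w$, write $\sum_j\alpha_jw_j=1-M+y$. The residuals at $\emptyset$ and $J$ are $y-M$ and $y+M$, so $z_1\ge M+|y|$. By the Cauchy–Schwarz inequality,

$$
\|w\|_2^2\ge\frac{(1-M+y)^2}{(1-M)\|\alpha\|_2^2}\ge\frac{1-M-2|y|}{\|\alpha\|_2^2}.
$$

Since $\|\alpha\|_2^2\ge0.81n>2\epsilon$, the objective in (5.1) is at least

$$
M+\epsilon M^2+\epsilon(1-M)/\|\alpha\|_2^2. \tag{5.3}
$$

Setting the entries of $\bar w$ in $J$ to zero, with $z_1=M$ and $z_2=0$, attains (5.3). By strict convexity this is the unique solution.

The value (5.3) is strictly increasing in $M$, and both $\bar w_j$ and $\alpha_j\bar w_j$ are strictly increasing in $j$. Hence, once $1,\dots,t$ have been deleted, both rules strictly prefer $t+1$. When $q$ coefficients remain, the error is

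$$
1-\sum_{j>n-q}\frac{\alpha_j^2}{\|\alpha\|_2^2}\ge1-\frac q{0.81n}>1-\frac{2q}n.
$$

The solutions and optimal values of (5.1) depend continuously on the data, and we have used only finitely many strict inequalities. So (2) persists when the approximation to (5.2) is close enough. An entrywise accuracy of $1/(3n)$ also gives (1). □

On this array, an error of $16/q$ is attainable with $q$ coefficients. Now run (BTA) with (MI), $B=2$ and $d=1$ on the real and imaginary parts of the residual. Then $m\le4n^2$ and $v^*=0$, and Theorem 3.2(1) gives error $O(\eta+q^{-1}\log^2n)$. To reach error $1/4$, (BTA) needs $O(\log^2n)$ coefficients, while thinning with (5.1) needs at least $3n/8$.

Our second example is a lowpass filter with transition width $\Delta\le1$ and ripple $\delta\le1/4$. Extend the desired amplitude linearly across the transition band. Its Fourier coefficients are $O(\min\{1/|j|,1/(\Delta j^2)\})$. Truncation therefore gives error $\delta/4$ with $n=O(1/(\delta\Delta))$ taps and $l_1$-norm $B=O(\log(2/\Delta))$. By Theorem 3.2(2) and (4.1), with $\eta=\delta/4$, either rule meets the ripple $\delta$ with

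$$
O\big(\delta^{-2}\log^2(2/\Delta)\log(2/(\delta\Delta))\big)
$$

nonzero taps. For fixed ripple this is polylogarithmic in $1/\Delta$, whereas the usual equiripple design has on the order of $1/\Delta$ taps. The existence of such filters also follows from random sampling of the coefficients.

## 6 Conclusions

The convergence question of [7] has a negative answer for the quadratic perturbation used there. With a barrier perturbation and an $l_1$ bound, minimum-increase thinning comes within logarithmic factors of the best possible guarantee for every constraint matrix, and it attains the optimal worst-case rate.

The constants have not been optimized, and we report no numerical experiments. The comparison with the sparsest design for an individual target requires (C) and $\beta k\le1/8$. It does not cover the wide unspecified bands in the numerical examples of [7], to which only Theorem 3.2 applies. Whether this restriction can be removed remains open.
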